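# Improving on a Transferred Policy without Ever Falling Behind It: Sample Complexity and the Longest Path

Claude

*Autonomous unpublished manuscript*

**Keywords:** Reinforcement Learning, Transfer Learning, Sample Complexity, Safe Exploration, Loop Erasure.

**Abstract:** An agent that has solved a source task can simply run its old policy in the target task. We ask how fast it can learn the target task if its value may never fall more than $\varepsilon$ below that of the old policy. The answer depends on the zero-probability transitions, through the number $\ell$ of states on a longest simple path. We give an algorithm called TR-SAFE, together with lower bounds. For every maze layout with $\ell\ge2$, the optimal sample complexity is $\tilde\Theta(\varepsilon^{-\ell})$. For unrestricted tasks with discount factor $\gamma$, it is $\exp\big(u^2/(2\ln(1/\gamma))\big)$ up to a polynomial factor, where $(u-1)e^u+1=1/\varepsilon$.

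## 1 INTRODUCTION

Exploration is the expensive part of reinforcement learning. Transfer learning shortens it by reusing a source task that has already been solved. It also raises the standard that a learner has to meet, because a working policy is available before learning begins.

The TR-MAX algorithm (Oguni et al., 2014) transfers the transition and reward probabilities of a source task. It receives the sets $Z_{s,a}$ of impossible transitions and the set $P_\varepsilon$ of state-action pairs on which the source is accurate. If the source is accurate everywhere, its sample complexity bound vanishes. As its authors point out, however, such knowledge presupposes the true probabilities.

Suppose that $P_\varepsilon$ is not given. The agent must then check the source while it acts, and we would like the checking to do no harm. We call an agent *safe* if it is never more than $\varepsilon$ worse than the transferred policy. Like TR-MAX, a safe agent has sample complexity zero when the source is correct. What is its sample complexity when the source is wrong, and which property of $Z$ decides it?

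Earlier studies of inaccurate models (Jiang, 2018; Lyu et al., 2025) charge for every sample and show that such a model can be useless. Conservative exploration constrains the cumulative reward (Garcelon et al., 2020) or the value at the start of each episode (Li et al., 2023), and obtains polynomial bounds. Our constraint must also hold in the middle of an exploratory excursion. The closest result that we know concerns a fairness constraint on the action probabilities at every timestep (Jabbari et al., 2017). There, the upper and lower bounds are both exponential in $1/(1-\gamma)$, with different exponents.

We determine the exponents for safe transfer. Without safety, $\tilde O(\varepsilon^{-2})$ mistakes suffice in every task of fixed size and discount factor (Lattimore and Hutter, 2012). With safety, the exponent on a maze is exactly the number of cells on its longest simple path. For general tasks we find the optimal bound up to a polynomial factor. At $\varepsilon=1$, for example, it is $e^{1/(2(1-\gamma))}$. A single algorithm attains these bounds without being told $Z$ or $P_\varepsilon$.

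## 2 PRELIMINARIES

**Definition 1.** A *task* is a finite MDP $M=\langle S,A,T,R,\gamma\rangle$ with rewards in $[0,1]$ and mean rewards $R$. The agent acts in an unknown *target task* $M$. It knows a *source task* $M_h=\langle S,A,T_h,R_h,\gamma\rangle$ and a deterministic stationary policy $\pi_h$ that is optimal in $M_h$.

We assume $|S|,|A|\ge2$, $\frac12\le\gamma<1$, $0<\varepsilon\le1$ and $0<\delta\le\frac18$, and write
$$n=|S|,\qquad H=\frac1{1-\gamma},\qquad \Lambda=\ln\frac{n|A|H}{\varepsilon\delta}.$$
For a pair $z=(s,a)$, let $T_zf=\sum_{s'}T(s'|s,a)f(s')$. The value functions $V^\pi$, $Q^\pi$ and $V^*$ refer to $M$ unless a subscript says otherwise. For a possibly randomized algorithm $\mathcal A$, let $V^{\mathcal A_t}(s_t)$ be its expected discounted return from timestep $t$, given the path up to $s_t$.

**Definition 2** (Kakade, 2003). Timestep $t$ is a *mistake* if $V^{\mathcal A_t}(s_t)<V^*(s_t)-\varepsilon$. The *sample complexity* is at most $B$ if, with probability at least $1-\delta$, there are at most $B$ mistakes. An algorithm is *PAC-MDP* if $B$ can be taken polynomial in $n,|A|,H,1/\varepsilon,1/\delta$.

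**Definition 3.** An algorithm is *safe* if, in every target task, with probability at least $1-\delta$,
$$V^{\mathcal A_t}(s_t)\ge V^{\pi_h}(s_t)-\varepsilon\quad\text{for all }t.$$

Oguni et al. define $Z_{s,a}=\{s' : T(s'|s,a)=T_h(s'|s,a)=0\}$ and $|Z_{\min}|=\min_{s,a}|Z_{s,a}|$. With values bounded by $H$, their set $P_\varepsilon$ consists of the pairs whose reward error and $L_1$ transition error are at most $\varepsilon/H^2$. We quote their bound for comparison only.

**Theorem 1** (Oguni et al., 2014). *Given $Z$ and $P_\varepsilon$, TR-MAX has sample complexity*
$$\tilde O\big((n|A|-|P_\varepsilon|)(n-|Z_{\min}|)H^6/\varepsilon^3\big).$$

## 3 TR-SAFE

Theorem 1 uses $Z$ through the largest number of successors of a pair. Safe transfer depends on another quantity.

**Definition 4.** Draw an edge $s\to s'$ whenever $T(s'|s,a)>0$ for some $a$. The *depth* of $M$ is the largest number of states on a simple directed path.

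**Definition 5.** For an integer $k\ge0$ and a real $x\ge0$, let
$$\Phi_k(x)=\max\Big\{\prod_{j=1}^k(1+y_j)\;:\;y_j\ge0,\ \sum_{j=1}^k\gamma^{-j}y_j\le x\Big\}.$$

Informally, a safe agent can keep following a route through an action that loses $y\varepsilon$ with probability about $1/(1+y)$. The constraint in Definition 5 says that a prize of $x\varepsilon$ at the end of the route repays these losses.

TR-SAFE uses the parameters
$$\xi=\frac1{8n},\quad \kappa=(1-3\xi)\varepsilon,\quad p=\frac\xi H,\quad \omega=1-p,\quad \iota=2n(L+1)+\ln\frac{2|A|}{\delta p\varepsilon},$$
where $L$ is the least positive integer satisfying
$$2^L\ge \iota\,p^{-13}(1+H/\varepsilon)^n. \tag{1}$$
Thus $L=O(n\Lambda)$ and $\iota=O(n^2\Lambda)$. Note also that $\omega^3\ge\gamma$ and $\omega^{3n}\ge\frac12$.

The algorithm keeps a *baseline policy* $\pi$ and three groups of tables.

*Estimates.* Let $N(z)$ be the largest element of $\{0,1,2,4,\dots,2^L\}$ not exceeding the number of plays of $z$. The first $N(z)$ outcomes give empirical values $\hat T_z$ and $\hat R(z)$, and we put $\beta(z)=\min\{1,\iota/(pN(z))\}$. If $N(z)=0$, we use the source values and $\beta(z)=1$.

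*Losses.* Let $\hat V^\pi,\hat Q^\pi$ be the values of $\pi$ in the empirical task, and let $w$ solve
$$w(z)=H\sqrt{\beta(z)}+\gamma\hat T_z\,w(\cdot,\pi(\cdot)).$$
Put
$$\hat g(s,a)=\hat V^\pi(s)-\hat Q^\pi(s,a),\qquad e(s,a)=w(s,a)+w(s,\pi(s)).$$
Let $\bar g(s,\pi(s))=0$, and $\bar g=\min\{H,\hat g+e\}$ at all other pairs. The algorithm ensures that $\bar g\ge0$. The *continuation probability* is $c(z)=\kappa/(\kappa+\bar g(z))$.

*Information.* Let $I:S\to[0,1]$ be the fixed point of the contraction
$$I(s)=\max_a c(s,a)J(s,a),\qquad J(z)=\min\{1,\ \beta(z)+\omega^2\hat T_zI\},$$
and let $\sigma(s)$ be a maximizing action.

> **Algorithm 1: TR-SAFE.**
> **Input:** $M_h,\pi_h,\varepsilon,\delta$
>
> 1. Set $\pi\leftarrow\pi_h$ and *mode* $\leftarrow$ REST. Call Refresh.
> 2. For $t=1,2,\dots$, execute lines 3–6.
> 3. With probability $p$, set *mode* $\leftarrow$ PROBE.
> 4. If *mode* is PROBE, then with probability $1-c(s_t,\sigma(s_t))$ set *mode* $\leftarrow$ REST.
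> 5. Play $\sigma(s_t)$ in PROBE and $\pi(s_t)$ in REST. Record the outcome.
> 6. If some $N(z)$ has changed, call Refresh.
>
> **Refresh:** Compute $\hat T,\hat R,\beta,\hat g,e$. While some pair has $\hat g(s,a)+e(s,a)<0$, set $\pi(s)\leftarrow a$ and recompute $\hat g,e$. Then compute $\bar g,c,I,\sigma$.

Each switch strictly improves $\pi$ in the empirical task, so Refresh terminates. Choices are made by a fixed rule, so the tables and $\pi$ are functions of the path. We assume exact computation.

Three ingredients are borrowed. Switching only on a certified gain is safe policy improvement (Petrik et al., 2016). The form of $c$ is that of inverse gap weighting (Abe and Long, 1999). Planning with bonuses of order $1/N$ follows (Ménard et al., 2021).

**Theorem 2.** *TR-SAFE is safe. If the target task has depth at most $\ell$, where $2\le\ell\le n$, then its sample complexity is*
$$O\Big(n^{15}|A|H^8\Lambda^3\cdot\frac{\Phi_{\ell-1}(H/\varepsilon)}{\varepsilon}\Big).$$

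The proof uses five lemmas. The depth enters through Lemma 4.

**Lemma 1.** *Let $k\ge1$.*

*(a) $\Phi_k(x)$ is nondecreasing in $k$ and $x$, and $\ln\Phi_k$ is concave. Also $\Phi_k(x)\le(1+x)\Phi_{k-1}(x)$, and $\Phi_k(ax)\le a^k\Phi_k(x)$ for $a\ge1$.*

*(b) If $0<x\le x'$, then $\Phi_k(x)/x\le(1+2/x)\,\Phi_k(x')/x'$.*

*(c) Let $u>0$ solve $(u-1)e^u+1=1/\varepsilon$. For $k\ge1+H\ln(1+H/\varepsilon)$, the value $\Phi_k(H/\varepsilon)$ is independent of $k$, and*
$$\Big|\ln\Phi_k(H/\varepsilon)-\frac{u^2}{2\ln(1/\gamma)}\Big|\le u+1\le2+\ln\frac2\varepsilon .$$

*Proof.* (a) The function $\ln\Phi_k$ is the value of a concave program with a linear budget. The other claims follow by dropping or rescaling variables.

(b) Expanding the product shows that $(\Phi_k(x)-1)/x$ is nondecreasing. Hence $\Phi_k(x)/x\le1/x+\Phi_k(x')/x'$. Moreover $\Phi_k(x')/x'\ge\gamma\ge\frac12$.

(c) Put $h=1/\ln(1/\gamma)$, so that $\gamma H\le h\le H$. With Lagrange multiplier $e^{-v}$, the maximizer is $1+y_j=\max\{1,e^v\gamma^j\}$. Since $e^v\gamma\le1+x$, we have $y_j=0$ for $j\ge1+H\ln(1+x)$. For $k$ this large, duality gives
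$$\ln\Phi_k(x)=\min_v\Big\{xe^{-v}+\sum_{j\ge1}f(v-j/h)\Big\},$$
where $f(v)=v-1+e^{-v}$ for $v\ge0$ and $f(v)=0$ otherwise.

Let $F(v)=\int_{-\infty}^vf$ and $\Psi(x)=\min_v\{xe^{-v}+hF(v)\}$. As $f$ is nondecreasing, the sum lies between $hF(v-1/h)$ and $hF(v)$. Therefore $\Psi(\gamma x)\le\ln\Phi_k(x)\le\Psi(x)$. Differentiation gives $\Psi(x)=hv^2/2$, where the minimizer $v>0$ solves $(v-1)e^v+1=x/h$.

For $x=H/\varepsilon$, the number $\Psi(h/\varepsilon)=hu^2/2$ lies in the same interval $[\Psi(\gamma x),\Psi(x)]$. Let $v\le u$ be the minimizer for $\gamma x$. Using $v+1/h$ for $x$ shows that the interval has length at most $f(v+1/h)\le u+1$. Substitution shows $u\le1+\ln(2/\varepsilon)$. □

Call the tables *valid* if every pair with $N(z)\ge1$ satisfies
$$\sum_{s'}\Big(\sqrt{T(s'|z)}-\sqrt{\hat T(s'|z)}\Big)^2\le\frac{\iota}{N(z)},\qquad (R(z)-\hat R(z))^2\le\frac{\iota}{N(z)}.$$
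Let $g(s,a)=V^\pi(s)-Q^\pi(s,a)$ be the true loss relative to the baseline.

**Lemma 2.** *The tables are valid at all times with probability at least $1-\delta p\varepsilon/2$. With valid tables, Refresh does not decrease $V^\pi$ at any state, and afterwards every $z=(s,a)$ satisfies*
$$g(z)\le\bar g(z)\le g(z)+2e(z), \tag{2}$$
$$\omega^3T_zI\le J(z)\le2\beta(z)+\omega T_zI, \tag{3}$$
$$I(s)\ge c(z)\,e(z)^2/(4H^4). \tag{4}$$

*Proof.* The sum in the definition of validity is at most $\mathrm{KL}(\hat T_z\|T_z)$. For $N$ independent samples, this divergence exceeds $\iota/N$ with probability at most $(N+1)^ne^{-\iota}$ (Cover and Thomas, 2006, Theorem 11.2.1). With Hoeffding's inequality for the rewards, the total failure probability is at most
$$n|A|(L+1)\big(2^{n(L+1)}+2\big)e^{-\iota}\le\delta p\varepsilon/2 .$$

Under validity, the reward error and the total variation distance are both at most $\sqrt\beta$. So, for any $\pi$,
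$$|R(z)-\hat R(z)+\gamma(T_z-\hat T_z)V^\pi|\le(1+\gamma H)\sqrt{\beta(z)}=H\sqrt{\beta(z)}.$$
Subtracting the two Bellman equations gives $|Q^\pi-\hat Q^\pi|\le w$, and hence $|g-\hat g|\le e$. Since $g\le H$, this proves (2). It also shows that each switch has $g<0$, so it improves $\pi$ in $M$.

The triangle inequality gives $|\sqrt{T_zI}-\sqrt{\hat T_zI}|\le\sqrt{\iota/N(z)}$. From $(a+b)^2\le a^2/\omega+b^2/p$ we obtain
$$\omega T_zI\le\hat T_zI+\beta(z),\qquad \omega\hat T_zI\le T_zI+\beta(z).$$
Both inequalities are trivial if $\beta(z)=1$. They imply (3).

Finally, let $v$ solve $v(z)=(1-\gamma)\beta(z)+\gamma\hat T_zv(\cdot,\pi(\cdot))$. Jensen's inequality gives $w\le H^2\sqrt v$. Consider the monotone contraction $f\mapsto\min\{1,\beta+\gamma\hat Tf(\cdot,\pi(\cdot))\}$. The function $v$ is at most its image. The function $J$ is at least its image, because $I(s)\ge J(s,\pi(s))$. Hence $v\le J$, and
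$$e(z)^2\le4H^4\max\{J(z),J(s,\pi(s))\}\le4H^4I(s)/c(z).\qquad\square$$

Let $\pi_t$ be the baseline at timestep $t$.

**Lemma 3.** *With probability at least $1-\delta/2$, the tables are always valid and*
$$V^{\mathcal A_t}(s_t)\ge V^{\pi_t}(s_t)-(1-\xi)\varepsilon\quad\text{for all }t.$$

*Proof.* Let $\bar g_t$ be the current value of $\bar g$ at the pair played at timestep $t$. Consider the expectation of $\sum_i\gamma^i\bar g_{t+i}$ given the entire configuration of the algorithm at the start of that timestep. Let $a_0$ and $a_1$ be its suprema over configurations in REST and PROBE, respectively. Both are finite. Since $c\bar g=(1-c)\kappa$,
$$a_1\le\sup_{0\le c\le1}\big[(1-c)(\kappa+\gamma a_0)+c\gamma a_1\big],\qquad a_0\le pa_1+\gamma a_0 .$$
Thus $a_1\le\kappa+a_0$ and $a_0\le\xi a_1$. Both are therefore at most $\kappa/(1-\xi)\le(1-2\xi)\varepsilon$.

Let $\tau$ be the first timestep with invalid tables, and let $m_t$ be the probability of $\tau<\infty$ given the path up to $s_t$. For $t<\tau$, iterate the inequality $V^{\pi_t}(s_t)\le\bar g_t+Q^{\pi_t}(s_t,a_t)$ until $\tau$. The baseline only improves before $\tau$, and all values lie in $[0,H]$. Hence
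$$V^{\pi_t}(s_t)\le V^{\mathcal A_t}(s_t)+(1-2\xi)\varepsilon+Hm_t .$$
By Lemma 2 and Doob's maximal inequality, the martingale $m_t$ stays below $p\varepsilon=\xi\varepsilon/H$ with probability at least $1-\delta/2$. On this event $\tau=\infty$, since otherwise $m_\tau=1$. □

The next lemma says that random transitions and loops cannot make a probe much less likely to succeed than it is on a deterministic path of $\ell$ states. Its proof uses loop erasure (Lawler, 1980). A related fact is that the Erlang law is the least variable phase-type law of a given order (Aldous and Shepp, 1987).

**Lemma 4.** *Let $(X_t)_{t\ge0}$ be a Markov chain on $S$ of depth at most $\ell\le n$, started at $s$. Let $U\subseteq U'\subseteq S$, let $\tau$ be the hitting time of $U'$, and put $\mathcal E=\{\tau<\infty,\ X_\tau\in U\}$ and $\mu=\mathrm E[\gamma^\tau\mathbf 1_{\mathcal E}]$. If $y:S\to[0,\infty)$ and $x>0$ satisfy*
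$$\xi+\mathrm E\sum_{t<\tau}\gamma^ty(X_t)\le x\mu, \tag{5}$$
*then*
$$\mathrm E\Big[\mathbf 1_{\mathcal E}\,\omega^{3\tau}\prod_{t<\tau}\frac1{1+y(X_t)}\Big]\ge\frac{\xi^2}{4\,\Phi_{\ell-1}(x)}. \tag{6}$$

*Proof.* By (5), $\mu>0$. If $s\in U'$, then $s\in U$ and the left side of (6) is 1. So assume $s\notin U'$. Give each walk the *weight* equal to its probability times $\gamma$ to the power of its length. Dividing by $\mu$ gives a probability measure $\mathbb Q$ on the paths $(X_0,\dots,X_\tau)$ in $\mathcal E$.

*Blocks.* Cut such a path as follows. The first block ends at the last visit to $s$. Each later block begins at the next state, its *root*, and ends at the last visit to that root. Continue until only $X_\tau$ remains. Write the roots as $v_m=s,v_{m-1},\dots,v_1$, and put $v_0=X_\tau$. These states form a simple path, so $1\le m\le\ell-1$.

Given this simple path, block $j$ can be any closed walk at $v_j$ that avoids $U'\cup\{v_{j+1},\dots,v_m\}$. The weight factorizes, so the blocks are conditionally independent under $\mathbb Q$.

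*One block.* Block $j$ is a sequence of loops, each returning to $v_j$ exactly once. Let $q<1$ be the total weight of the permitted loops. Let $b$ be the weighted sum, over these loops, of $\sum y$ on their interior states. Let $q'$ be the corresponding weighted sum of $\prod(1+y)^{-1}$. Since $\prod(1+y)^{-1}\ge1-\sum y$, we have $q'\ge q-b$.

The number of loops is geometric. The conditional mean of $\sum y$ over the block is therefore
$$Y_j=\frac{y(v_j)+b}{1-q},$$
and the conditional mean of $\prod(1+y)^{-1}$ over the block is
$$(1-q)\sum_{i\ge0}\frac{(q')^i}{(1+y(v_j))^{i+1}}=\frac{1-q}{1+y(v_j)-q'}\ge\frac1{1+Y_j}. \tag{7}$$

*The budget.* Let $C$ be the expectation in (5). For the first block, the Markov property at the first return to $s$ gives $C\ge y(s)+b+qC$. Thus $Y_m\le C$, and (5) yields
$$1+Y_m\le x\mu/\xi. \tag{8}$$
Every time $t$ in block $j$ satisfies $\tau-t\ge j$. Hence
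$$\mathrm E_{\mathbb Q}\sum_{j<m}\gamma^{-j}Y_j\le\mathrm E_{\mathbb Q}\sum_{t<\tau}\gamma^{t-\tau}y(X_t)\le\frac C\mu\le x. \tag{9}$$

*Conclusion.* We have $(\omega^3/\gamma)^\tau\ge(\omega^3/\gamma)^m\ge\frac12\gamma^{-m}$. By (7) and (8), the left side of (6) is at least
$$\frac\mu2\,\mathrm E_{\mathbb Q}\Big[\gamma^{-m}\prod_{j\le m}\frac1{1+Y_j}\Big]\ge\frac{\xi^2}2\,\mathrm E_{\mathbb Q}\Big[\frac1{1+\xi\gamma^mx}\prod_{j<m}\frac1{1+Y_j}\Big].$$
By Definition 5, the last bracket is at least $1/\Phi_{\ell-1}(\xi x+\sum_{j<m}\gamma^{-j}Y_j)$. The function $1/\Phi_{\ell-1}$ is convex and nonincreasing by Lemma 1(a). Jensen's inequality and (9) give the lower bound $\xi^2/(2\Phi_{\ell-1}((1+\xi)x))$. Since $(1+\xi)^n\le2$, Lemma 1(a) gives (6). □

**Lemma 5.** *Suppose that $M$ has depth at most $\ell$, where $2\le\ell\le n$. If the tables are valid and $V^*(s)-V^\pi(s)\ge\xi\varepsilon$, then*
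$$I(s)\ge\rho:=\frac{\xi^8\varepsilon}{384\,H^5\,\Phi_{\ell-1}(H/\varepsilon)}.$$

*Proof.* Let $(X_t)$ follow an optimal policy $\pi^*$ of $M$ from $s$. We identify a state $v$ with the pair $(v,\pi^*(v))$. The function $D=V^*-V^\pi$ satisfies $D(v)+g(v)=\gamma T_vD$. By (2),
$$D(v)+\bar g(v)\le2e(v)+\gamma T_vD .$$
Let $U_0=\{v:e(v)>2\xi^2\}$, with hitting time $\tau_0$. Put $\mu_0=\mathrm E\gamma^{\tau_0}$ and $r=2\,\mathrm E\sum_{t<\tau_0}\gamma^te(X_t)$. Iterating until $\tau_0$ and using $D\le H$, we get
$$\xi\kappa+\mathrm E\sum_{t<\tau_0}\gamma^t\bar g(X_t)\le r+H\mu_0. \tag{10}$$

We now choose $U$, $U'$ and $\Delta$ so that the right side is at most $\Delta\mu$, with $\mu$ as in Lemma 4.

- If $r\le\xi H\mu_0$, take $U=U'=U_0$ and $\Delta=(1+\xi)H$.
- Otherwise, for $v\notin U_0$ let $\mu_v=\mathrm E[\gamma^{\tau_v}\mathbf 1\{\tau_v<\tau_0\}]$, where $\tau_v$ is the hitting time of $v$. Choose $v$ maximizing $e(v)\mu_v$, and take $U=\{v\}$, $U'=U_0\cup\{v\}$ and $\Delta=He(v)/(2\xi^2)\le H$. Since $r\le2nHe(v)\mu_v$, the right side of (10) is at most $2r/\xi\le\Delta\mu_v$. The left side is at least $\bar g(v)\mu_v$, so $\bar g(v)\le\Delta$.

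In both cases (5) holds with $y=\bar g/\kappa$ and $x=\Delta/\kappa$. In particular $x\ge\xi$. On $U$ we have $e\ge\xi^2\Delta/H$ and $c\ge1/(1+x)\ge\xi/(2x)$. So (4) gives $I\ge\xi^5\kappa^2x/(8H^6)$ on $U$.

By (3), $I(v)\ge\omega^3T_vI/(1+y(v))$ at every state. Iterating until $U'$ is hit and applying Lemma 4,
$$I(s)\ge\frac{\xi^7\kappa^2}{32H^6}\cdot\frac{x}{\Phi_{\ell-1}(x)}.$$
Here $\xi\le x\le(1+5\xi)H/\varepsilon$ and $(1+5\xi)^n\le2$. Lemma 1(a,b) therefore gives
$$\frac{\Phi_{\ell-1}(x)}x\le\frac6\xi\cdot\frac{\Phi_{\ell-1}(H/\varepsilon)}{H/\varepsilon}.$$
Together with $\kappa^2\ge\varepsilon^2/2$, this proves the claim. □

*Proof. (Theorem 2)* On the event of Lemma 3 we have $V^{\pi_t}\ge V^{\pi_h}$ for all $t$, so TR-SAFE is safe. Call timestep $t$ *rich* if its tables are valid and $I(s_t)\ge\rho$. On the same event, a mistake implies $V^*(s_t)-V^{\pi_t}(s_t)>\xi\varepsilon$, so every mistake is rich by Lemma 5. It remains to count the rich timesteps.

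Give timestep $t$, at which $z$ is played, the *credit* $C_t=1$ if it triggers Refresh. Otherwise let $C_t=2\beta(z)$ if $N(z)<2^L$, and $C_t=0$ if $N(z)=2^L$. A pair is played at most $N$ times while $N(z)=N$, for $1\le N<2^L$. Hence every run has total credit at most
$$\Gamma=3n|A|(L+1)\iota/p .$$
By (1) and Lemma 1(a), a pair with $N(z)=2^L$ has $2\beta(z)\le p\rho/2$.

Suppose that the tables are valid and line 3 leaves the agent in PROBE at $s$. For $z=(s,\sigma(s))$ we have $I(s)=c(z)J(z)$, and with probability $c(z)$ the agent plays $z$ and remains in PROBE. If this play triggers Refresh, then $J(z)\le C_t$. Otherwise the tables are unchanged, and (3) gives $J(z)\le C_t+p\rho/2+\omega T_zI$. Iteration yields
$$I(s)\le\mathrm E\sum_{i\ge0}\omega^iC_{t+i}+\rho/2 .$$

Line 3 leaves the agent in PROBE with probability at least $p$. At a rich timestep, the conditional expectation of $\sum_i\omega^iC_{t+i}$ is thus at least $p\rho/2$. Summing over $t$, the expected number of rich timesteps remaining after any history is at most $K=2\Gamma/(p^2\rho)$.

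By Markov's inequality, each further group of $\lceil eK\rceil$ rich timesteps occurs with conditional probability at most $1/e$. So there are at most $\lceil eK\rceil\lceil\ln(2/\delta)\rceil$ rich timesteps with probability at least $1-\delta/2$. Substituting the parameters completes the proof. □

## 4 MAZES AND LOWER BOUNDS

Oguni et al. evaluate TR-MAX on mazes. In place of experiments, we determine the optimal exponent for every maze layout. A *maze* is an undirected graph $G$ on $S$. A *task on $G$* has arbitrary rewards, and each of its transitions stays in place or follows an edge. Let $\ell(G)$ be the number of vertices on a longest simple path of $G$.

**Theorem 3.** *Let $G$ be any maze with $\ell=\ell(G)\ge2$. There are a source and a target task on $G$, with identical transitions and only one different reward, for which every safe algorithm has sample complexity at least*
$$\tfrac12(4^\ell\varepsilon)^{-\ell}-4H^2/\varepsilon\qquad\text{whenever }\varepsilon\le4^{-\ell}.$$

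**Theorem 4.** *Let $\ell\ge3$ and $H/\varepsilon\ge9$. There are a source and a target task with at most $\ell$ states, differing at one pair, for which every safe algorithm has sample complexity at least*
$$\frac{H}{900\,\ell}\cdot\frac{\Phi_{\ell-2}(H/\varepsilon)}{\varepsilon}-\frac{4H^2}\varepsilon .$$

Both theorems use safety only in the source task. They hold even if the agent knows that it is in one of the two tasks. The constructions are combination locks (Koenig and Simmons, 1993) with two actions, BACK and FORWARD. Any further actions copy BACK, and any further states are absorbing and unreachable.

A *round* begins at each visit to the initial state and lasts until the next visit.

**Lemma 6.** *Let $M$ and $M_h$ differ only at a pair $z^*$, and let $V_M^*\ge V^*_{M_h}+2\varepsilon$ at the initial state. Suppose that the following hold for every algorithm run in $M_h$.*

*(i) Almost surely, a run without mistakes has infinitely many rounds.*

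*(ii) Given any history at the start of a round, the probability of playing $z^*$ in that round, with no mistake in the round up to and including that play, is at most $q$.*

*Then any bound $B$ on the sample complexity of a safe algorithm in $M$ satisfies $B\ge1/(2q)-4H^2/\varepsilon$.*

*Proof.* Let $\tau$ be the first timestep at which $z^*$ is played. Up to that choice of action, the path has the same law in both tasks. For $t\le\tau$,
$$V_M^{\mathcal A_t}(s_t)\le V^*_{M_h}(s_t)+H\,\mathrm E[\gamma^{\tau-t}\mid\text{path up to }s_t].$$
If a round begins at $t\le\tau$ and $t$ is not a mistake in $M$, the conditional expectation is therefore at least $\varepsilon/H$. Since $\sum_{t\le\tau}\gamma^{\tau-t}\le H$, the expected number of such $t$ is at most $H^2/\varepsilon$.

By Markov's inequality, with probability at least $3/4-\delta$, at most $K=B+4H^2/\varepsilon$ rounds begin by time $\tau$. This event has the same probability in $M_h$. There the algorithm makes no mistake with probability at least $1-\delta$. By (i), with probability at least $3/4-2\delta\ge1/2$, one of the first $\lfloor K\rfloor$ rounds reaches $z^*$ without a mistake. By (ii), $Kq\ge1/2$. □

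*Proof. (Theorem 3)* Take a simple path $v_1,\dots,v_\ell$ in $G$, with initial state $v_1$. Put $D_i=4^{i-\ell}$ for $1\le i\le\ell$, and set $v_0=v_1$ and $D_0=D_1$.

- BACK at $v_i$ moves to $v_{i-1}$ with reward $1-D_i+\gamma D_{i-1}\in[0,1]$.
- FORWARD at $v_i$, for $i<\ell$, moves to $v_{i+1}$ with reward 1.
- The pair $z^*=(v_\ell,\text{FORWARD})$ stays at $v_\ell$. Its reward is 0 in $M_h$ and 1 in $M$.

Clearly $V_M^*(v_i)=H$. In $M_h$, the function $H-D_i$ solves the Bellman optimality equation. Indeed, BACK attains it, while FORWARD loses $\gamma D_{i+1}-D_i\ge D_1$ for $i<\ell$ and $\gamma\ge D_1$ for $i=\ell$. Also $D_1\ge4\varepsilon$.

At a timestep that is not a mistake in $M_h$, FORWARD consequently has probability at most $a=\varepsilon/D_1\le1/4$. This gives (i).

Let $\lambda=(1-a)/a$, and let $d$ be the number of FORWARD moves minus the number of BACK moves in the current round. Since $a\lambda+(1-a)/\lambda=1$, the process $\lambda^d$ is a supermartingale until a mistake occurs or the round ends. The first play of $z^*$ in the round makes $d=\ell$. Hence (ii) holds with $q=\lambda^{-\ell}\le(4^\ell\varepsilon)^\ell$, and Lemma 6 applies. □

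*Proof. (Theorem 4)* Put $k=\ell-2$ and $x_0=(1-1/\ell)H/\varepsilon$. Let $y_1,\dots,y_k$ attain $\Phi_k(x_0)$, which is at least $\Phi_k(H/\varepsilon)/e$ by Lemma 1(a). Define $x_j=\gamma x_{j-1}-y_j$. These numbers are nonnegative by the constraint in Definition 5.

Let $m\le k$ be the largest index with $\gamma x_{m-1}\ge3$. It exists because $H/\varepsilon\ge9$. If $m<k$, then $\sum_{j>m}y_j\le\gamma x_m<3$, so discarding the indices above $m$ loses a factor of at most $e^3$. Next, raise $x_m$ to $\max\{x_m,3\}$ and lower $y_m$ by the same amount. This keeps $y_m\ge0$ and loses a factor of at most 4. Thus
$$\prod_{j\le m}(1+y_j)\ge\frac{\Phi_k(H/\varepsilon)}{4e^4}. \tag{11}$$

The states are $v_0,\dots,v_m$ and $\bot$, with initial state $v_m$. Put $D_j=\varepsilon(x_j-1)$, so that $D_0\ge\dots\ge D_m\ge2\varepsilon$. We use two kinds of move. A *return* pays $1-D_m/H$ and leads to $v_m$. A *fall* pays 0 and leads to $v_m$ with probability $\zeta$, and to $\bot$ otherwise. Let $D_\bot$ solve
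$$D_\bot=1+\gamma\big(\zeta D_m+(1-\zeta)D_\bot\big),$$
and take $\zeta>0$ so small that $D_\bot\ge(1-\frac1{2\ell})H$. The actions are as follows.

- Both actions at $\bot$ are falls.
- BACK at $v_j$ is a fall with probability $(D_j-D_m)/(D_\bot-D_m)$, and a return otherwise.
- FORWARD at $v_j$, for $j\ge1$, pays 1 and leads to $v_{j-1}$.
- The pair $z^*=(v_0,\text{FORWARD})$ is a fall in $M_h$. In $M$ it pays 1 and stays at $v_0$.

Then $V_M^*(v_m)=H$ and $V^*_{M_h}=H-D$. Indeed, in $M_h$ BACK attains $H-D$, while FORWARD at $v_j$ loses
$$g_0=D_\bot-D_0\ge\frac H{2\ell},\qquad g_j=\gamma D_{j-1}-D_j=\varepsilon(y_j+1-\gamma)\quad(j\ge1).$$
Condition (i) holds because $\zeta>0$.

To play $z^*$ in a round, the agent must choose FORWARD $m+1$ times in succession. Given the history at the start of the round, this determines the history at each $v_j$. Let $p_j$ be the probability of FORWARD there, and let $\lambda_j=V^*_{M_h}(v_j)-V_{M_h}^{\mathcal A_t}(v_j)$. For (ii), we may assume that all $p_j>0$ and all $\lambda_j\le\varepsilon$. Then $\lambda_0\ge p_0g_0$, and for $j\ge1$,
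$$\lambda_j\ge p_j(g_j+\gamma\lambda_{j-1})\ge p_j\lambda_{j-1}(g_j/\varepsilon+\gamma)=p_j\lambda_{j-1}(1+y_j).$$
Multiplying these inequalities and using (11),
$$\prod_{j=0}^mp_j\le\frac{\varepsilon}{g_0\prod_{j\le m}(1+y_j)}\le\frac{8e^4\ell\,\varepsilon}{H\,\Phi_k(H/\varepsilon)}.$$
Lemma 6 and $16e^4<900$ finish the proof. □

Since $\Phi_{\ell-1}(x)\le(1+x)^{\ell-1}$, Theorems 2 and 3 give the following.

**Corollary 1.** *Fix $|A|$, $\gamma$, $\delta$ and a maze $G$ with $\ell(G)\ge2$. As $\varepsilon\to0$, the optimal worst-case sample complexity of safe algorithms for tasks on $G$ is $\tilde\Theta(\varepsilon^{-\ell(G)})$. A family of mazes admits a safe PAC-MDP algorithm if and only if its simple paths have bounded length.*

Table 1 shows that this criterion can rank layouts quite differently from the factor $n-|Z_{\min}|$ in Theorem 1.

Table 1: Optimal safe sample complexity as $\varepsilon\to0$.

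| Layout | Largest $n-\lvert Z_{\min}\rvert$ | Sample complexity |
|---|---|---|
| Star, 100 cells | 100 | $\tilde\Theta(\varepsilon^{-3})$ |
| Complete binary tree, 127 cells | 4 | $\tilde\Theta(\varepsilon^{-13})$ |
| Open $10\times10$ grid | 5 | $\tilde\Theta(\varepsilon^{-100})$ |
| Corridor, 100 cells | 3 | $\tilde\Theta(\varepsilon^{-100})$ |

At a given accuracy, discounting limits how much of a long path matters. Theorems 2 and 4 with $\ell=n$, together with Lemma 1(c), give the resulting limit.

**Corollary 2.** *Let $H/\varepsilon\ge9$ and $n\ge3+H\ln(1+H/\varepsilon)$. The optimal worst-case sample complexity $B^*$ of safe algorithms over all tasks with $n$ states and $|A|$ actions satisfies*
$$\ln(1+B^*)=\frac{u^2}{2\ln(1/\gamma)}+O(\Lambda),\qquad\text{where }(u-1)e^u+1=\frac1\varepsilon .$$

At $\varepsilon=1$ we have $u=1$, so the main term is $H/2+O(1)$. As $\varepsilon\to0$ we have $u\sim\ln(1/\varepsilon)$, so the main term contributes a factor quasi-polynomial in $1/\varepsilon$ for each fixed $\gamma$.

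## 5 CONCLUDING REMARKS

An agent can learn any target task without knowing $P_\varepsilon$ and without falling more than $\varepsilon$ behind its transferred policy. The cost is set by the longest path that the zero-probability transitions leave open. We obtained the exact exponent of $1/\varepsilon$ for every maze layout, and the exact exponential rate for unrestricted tasks.

We have not optimized the polynomial factor in Theorem 2 or analyzed the running time. At intermediate depths, Theorems 2 and 4 also differ by one in the index of $\Phi$, which is a factor of at most $1+H/\varepsilon$. Finally, Theorem 3 uses the fact that the passages of a maze can be traversed in both directions. For a given layout with one-way passages, Theorem 2 still applies, but the exact exponent remains open.
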